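\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\LTLFO}{\ensuremath{\mathrm{LTL}^{\mathrm{FO}}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\f}[1]{\mathit{#1}}
\DeclareMathOperator{\good}{good}
\DeclareMathOperator{\bad}{bad}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inp}{in}

\begin{document}

\title{The exact complexity of complete and trace-length independent
monitoring in \LTLFO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how hard it is to monitor the first-order temporal
logic \LTLFO{} of Bauer, K\"uster and Vegliach. They proved its prefix
problem undecidable, and left open whether trace-length dependence of a
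specification is decidable.

We show that the prefix problem is $\Pi^1_1$-complete. It is hard for one
fixed safety sentence with two variables, only unary uninterpreted
predicates, and no equality. Our main result concerns two further questions:
whether a given sentence has a complete monitor, and whether it has one that
is also trace-length independent. The latter means that the monitor's memory,
with data values at unit cost, is polynomial in the size of the largest event,
and that its steps run in polynomial space. Both questions are complete for
the sets recursively enumerable in Kleene's $\KO$. Hence neither is decidable
even with an oracle for the prefix problem. Again two variables suffice. For
sentences with one variable and only unary uninterpreted predicates we
construct complete monitors. Even there, trace-length independence is
undecidable, namely $\Sigma^0_2$-complete.
\end{abstract}

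\section{Introduction}

A runtime monitor reads the events of a running system one at a time and
reports whether they settle a given specification. Ideally it is
\emph{complete}: it reports a violation exactly when no continuation can
satisfy the specification, and satisfaction exactly when all continuations do.
Ideally it is also \emph{trace-length independent}, so that it does not grow
merely because the system keeps running. For propositional LTL both can always
be had \cite{BLS11}.

For specifications with data, Bauer, K\"uster and Vegliach \cite{BKV13}
introduced \LTLFO, a logic whose quantifiers range over the values in the
current event. They showed that its \emph{prefix problem}, which a complete
monitor solves after every event, is undecidable, and they gave a monitor
construction that is sound but incomplete. Their reduction places an instance
of Post's Correspondence Problem inside an interpreted predicate. It therefore
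does not tell us how hard the problem is, or whether the difficulty persists
for a fixed specification without interpreted symbols.

Nor does it say anything about the specifications that escape the difficulty.
Many sentences do have a complete monitor, and some have a trace-length
independent one. Can we recognise them? For trace-length dependence, the
conclusions of \cite{BKV13} leave both decidability and cost open.

We answer these questions exactly. Call a sentence \emph{pure} if its only
non-logical symbols are unary uninterpreted predicates; in particular, it has
no equality. Trace-length independence, which is informal in \cite{BKV13}, is
made precise in Definition~\ref{def:tli}.
\begin{itemize}
\item The prefix problem is $\Pi^1_1$-complete, and it is hard for a fixed
  pure safety sentence with two variables (Theorem~\ref{thm:prefix}).
\item The existence of a complete monitor and the existence of a complete,
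  trace-length independent monitor are both many-one equivalent to $\KO'$, the
  Turing jump of Kleene's $\KO$. This holds for the full logic and for pure
  sentences with two variables (Theorem~\ref{thm:main}, our main result).
  Recognising the specifications that can be monitored completely is thus
  strictly harder than the prefix problem itself.
\item Two variables are needed, since every pure sentence with one variable
  has a complete monitor (Theorem~\ref{thm:one}). Yet trace-length
  independence of such sentences is $\Sigma^0_2$-complete
  (Theorem~\ref{thm:onetli}).
\end{itemize}

The usual temporal encodings of computations do not suffice for the main
result. A trace may contain the beginning of an encoded computation, and then
its verdict is hard to compute whatever instance was encoded. We need to
control the verdict of \emph{every} finite trace. We achieve this by moving
the computation into a part of the future that no finite trace can affect
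(Theorem~\ref{thm:rep}).

After the definitions in \S\ref{sec:def}, we treat one variable in
\S\ref{sec:one} and the general prefix problem in \S\ref{sec:two}. The main
result is in \S\ref{sec:main}, and \S\ref{sec:related} compares our results
with earlier work. Where the text gives only the idea of a proof, the full
proof is in the appendix.

\section{\LTLFO{} and its monitors---Definitions and notation}
\label{sec:def}

We first define the pure fragment. Data values are natural numbers. An
\emph{action} $p(d)$ consists of a unary predicate $p$ from a finite signature
and a value $d$. An \emph{event} is a finite set of actions, and a
\emph{trace} is a sequence of events. We write $u,v$ for non-empty finite
traces and $w=w_0w_1\ldots$ for infinite ones. Pure formulae are given by
\[
\varphi ::= p(x) \mid \neg\varphi \mid \varphi\wedge\varphi \mid \X\varphi
\mid \varphi\U\varphi \mid \forall x{:}p.\ \varphi .
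\]
At position $t$ of $w$, the atom $p(x)$ holds under $x\mapsto d$ iff
$p(d)\in w_t$. The formula $\forall x{:}p.\ \varphi$ holds at $t$ iff
$\varphi$ holds at $t$ under $x\mapsto d$ for all $d$ with $p(d)\in w_t$. The
other operators are those of LTL, with non-strict until, and $\exists$, $\F$,
$\G$ are the usual abbreviations. A variable may be quantified again, in which
case the inner binding prevails. $\PP_k$ is the set of pure sentences, over
any finite signature, that use at most $k$ variable names.

For a predicate $c$, the \emph{flag} $[c]$ is the sentence
$\exists x{:}c.\ c(x)$. It serves as a proposition. We say that $c$ is
\emph{raised} where $[c]$ holds, and unless stated otherwise we raise it by
the action $c(0)$.

Full \LTLFO{} \cite{BKV13} also has sorts, higher arities, and function and
predicate symbols with computable interpretations. We need it only for upper
bounds. There we assume that domains are decidable sets and that each letter
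of a trace consists of an event together with programs for the interpreted
symbols. Letters are then coded by numbers, being a legal trace is an
arithmetical condition, and atoms can be evaluated at legal letters. We use
nothing else about the full logic.

\begin{definition}
A trace $u$ is in $\good(\varphi)$ if $uw\models\varphi$ for all infinite
continuations $w$, and in $\bad(\varphi)$ if this holds for none. The
\emph{verdict} $V_\varphi(u)$ is $\top$ in the first case, $\bot$ in the
second, and $?$ otherwise. The \emph{prefix problem} asks, given $\varphi$ and
$u$, whether $u\in\bad(\varphi)$.
\end{definition}
As $\good(\varphi)=\bad(\neg\varphi)$, this covers good prefixes as well.

\begin{definition}
A \emph{monitor} is a program that maintains a \emph{configuration},
initially empty, made of a bit string and a list of data values. Given a
configuration and an event, it halts with a verdict and a new configuration,
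whose list takes its values from the old list and the event. The \emph{size}
of a configuration is the length of the string plus the number of list
entries. The monitor is \emph{complete} for $\varphi$ if its verdict after
every $u$ is $V_\varphi(u)$.
\end{definition}
The string may hold the entire trace. So $\varphi$ has a complete monitor iff
$V_\varphi$ is computable. Let $\|u\|=\max\{2,|u_0|,|u_1|,\ldots\}$.

\begin{definition}\label{def:tli}
A monitor is \emph{trace-length independent} if its steps run in polynomial
space and, for some $c$, its configuration after every $u$ has size at most
$\|u\|^c$. A sentence is trace-length independent if it has a complete monitor
of this kind.
\end{definition}
The polynomial follows the bound $O(|\sigma|^{\mathrm{depth}(\varphi)}\cdot
2^{|\cl(\varphi)|})$, for events $\sigma$, that is stated in \cite{BKV13}.
Some demand on the verdicts is necessary, since answering $?$ forever takes no
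memory. Our hardness results do not depend on the details of the definition.
Their positive instances have monitors of size $O(\|u\|)$ with polynomial-time
steps, and their negative instances have the following strong property.

\begin{definition}
A sentence \emph{forces growth} if every complete monitor for it, even one
with a non-computable step function, reaches configurations of unbounded size
on traces with $\|u\|=2$.
\end{definition}

\begin{lemma}\label{lem:count}
Suppose that for infinitely many $n$ we can assign to each $n$-element set
$D\subseteq\N$ a trace $u_D$ with values in $D$ and $\|u_D\|=2$, such that for
$D\neq D'$ there is a $v$ with $V_\varphi(u_Dv)\neq V_\varphi(u_{D'}v)$. Then
$\varphi$ forces growth.
\end{lemma}
\begin{proof}
This is the usual Myhill--Nerode count. The traces $u_D$ with
$D\subseteq\{1,\ldots,N\}$ lead a complete monitor to $\binom Nn$ different
configurations. At most $2^{K+1}(N+1)^K$ configurations over these values have
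size at most $K$. For $n>K$ and large $N$ these are too few. \qed
\end{proof}

We use the following standard facts \cite{Rog67}. Completeness of undecidable
problems always refers to computable many-one reductions.
\begin{itemize}
\item A relation is $\Pi^1_1$ if it is defined by universal quantifiers over
  functions followed by an arithmetical condition, and $\Sigma^1_1$ if its
  complement is $\Pi^1_1$. Both classes are closed under $\wedge$, $\vee$ and
  quantifiers over numbers. Every $\Sigma^1_1$ relation has the form
  $\exists f\,\forall k\ R(\cdot,\langle f(0),\ldots,f(k-1)\rangle)$ with $R$
  decidable.
\item Kleene's set $\KO\subseteq\N$ is $\Pi^1_1$-complete, and hence not
  arithmetical. Its jump $\KO'$ is the set of all $e$ such that the $e$th
  oracle machine halts on input $e$ with oracle $\KO$. It is complete for the
  sets recursively enumerable (r.e.) in $\KO$, and it is not decidable with
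  oracle $\KO$.
\item If $W_e$ is the $e$th r.e.\ set, then $\{e\mid W_e\text{ is finite}\}$
  is $\Sigma^0_2$-complete.
\end{itemize}

\section{Complexity of monitoring in the one-variable case}
\label{sec:one}

Let $\varphi\in\PP_1$ have the variable $x$. Let $\cl(\varphi)$ consist of its
subformulae and the atoms $p(x)$ for all its predicates $p$. A \emph{model} is
like an infinite trace, except that it has an arbitrary non-empty domain and
its events may be infinite. The \emph{type} of an element $d$ at position $t$
is the set of formulae of $\cl(\varphi)$ that hold at $t$ under $x\mapsto d$.
A set $S\subseteq 2^{\cl(\varphi)}$ is \emph{realisable} if there is a model
in which every member of $S$ is the type of some element at position $0$.

\begin{lemma}\label{lem:types}
Given $\varphi\in\PP_1$ and $S$, it is decidable whether $S$ is realisable.
Moreover, let $D\subseteq\N$ be finite and $\kappa:D\to2^{\cl(\varphi)}$. Then
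$\kappa(D)$ is realisable iff there is an infinite trace in which every
$d\in D$ has type $\kappa(d)$ at position $0$.
\end{lemma}
\begin{proof}[Idea]
Decidability comes from \cite{HWZ00}. A model is turned into a trace by
introducing finitely many copies of its elements at each position.
\end{proof}

\noindent\textbf{Algorithm C} (\emph{Complete monitor}). The algorithm takes a
$\varphi\in\PP_1$.
\begin{description}
\item[C1.] [Precompute.] List the realisable sets.
\item[C2.] [Read.] Append the next event to the stored trace $u$. Let $D$
  consist of $0$ and the values in $u$.
\item[C3.] [Evaluate.] For each $\kappa:D\to2^{\cl(\varphi)}$ with $\kappa(D)$
  realisable, take $\kappa$ as the types at position $|u|$, and compute the
  types at positions $|u|-1,\ldots,0$. This gives a truth value for $\varphi$.
\item[C4.] [Report.] Print $\top$ if all these values are true, $\bot$ if all
  are false, and $?$ otherwise. Go to C2.
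\end{description}

\begin{theorem}\label{thm:one}
Algorithm~C is a complete monitor for every $\varphi\in\PP_1$. For each fixed
$\varphi\in\PP_1$ the set $\bad(\varphi)$ is in coNP, and for some
$\varphi\in\PP_1$ it is coNP-complete.
\end{theorem}
\begin{proof}[Idea]
The upper bound follows from Lemma~\ref{lem:types}. For hardness, the formula
\[
\f{col}(x)=\G\F\,\f{dye}(x)
\]
lets the continuation choose any colouring of the values seen so far.
\end{proof}

Algorithm~C stores the trace. One cannot decide when this is avoidable.

\begin{theorem}\label{thm:onetli}
Trace-length independence of sentences in $\PP_1$ is $\Sigma^0_2$-complete.
In the reduction, the positive instances have complete monitors of size
$O(\|u\|)$ with polynomial-time steps, and the negative instances force
growth.
\end{theorem}
\begin{proof}[Idea]
Being a bad prefix is a statement about all colourings. Such statements can
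say that an event has only one value, or that a value has occurred earlier.
We can therefore make the bad prefixes exactly the records of the halting runs
of a counter machine.
\end{proof}

\section{Complexity of monitoring in the general case}
\label{sec:two}

\subsection{Encoding computations}

A \emph{machine} $M$ is a nondeterministic Turing machine with one tape, which
is infinite to the right. Its tape alphabet $\Gamma$ contains
$\triangleright$, $0$, $1$ and the blank $\sqcup$. On input
$\tau\in\{0,1\}^n$, $n\geq1$, it starts on the first cell of
$\triangleright\tau$, where exactly one transition $h$ applies. Each
transition moves the head by one cell, and the head never leaves the tape. $M$
\emph{accepts} $\tau$ if some infinite computation uses transitions from a
distinguished non-empty set infinitely often.

For every $\Pi^1_1$ set $B\subseteq\{0,1\}^+$, some machine accepts exactly
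$\{0,1\}^+\setminus B$ (cf.\ \cite{Har86}). Using the normal form of
\S\ref{sec:def}, it guesses $f(0),f(1),\ldots$ in turn, checks $R$ on each
initial segment, stops if a check fails, and takes a distinguished transition
after each successful check. If ``$\tau\in B_e$'' is a $\Pi^1_1$ relation, the
machine for $B_e$ can be computed from $e$.

Let $\Delta$ be the set of transitions of $M$, and let
$C=\{\#\}\cup\Gamma\cup\Delta$. The \emph{transcript} of an infinite
computation is $\#r_0\#r_1\#\ldots$ Here the row $r_i$ consists of the first
$n+1+i$ cells after $i$ steps, with the scanned cell replaced by the
transition taken next. Define $\f{Next}(c,c',c'')\subseteq C$ by the first
case that applies:
\begin{itemize}
\item if $c'=\#$, it is $\{\#\}$;
\item if $c'$ is a transition that writes $\gamma$, it is $\{\gamma\}$;
\item if $c$ is a transition that moves right, or else $c''$ is one that moves
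  left, and this transition enters state $s$, it is the set of transitions
  from $s$ that read $c'$;
\item otherwise it is $\{c'\}$.
\end{itemize}
After $i$ steps the head is on one of the first $i+1$ cells, so it never
reaches the last cell of a row. Hence:
\begin{quote}
$(*)$ $\#r_0\#r_1\#\ldots$ is a transcript for $\tau$ iff $r_0=h\tau$ and each
$r_{i+1}$ arises from $r_i$ by replacing every letter $c'$, with neighbours
$c,c''$ in $\#r_i\#$, by a member of $\f{Next}(c,c',c'')$, and then appending
$\sqcup$.
\end{quote}

We take a predicate for each letter of $C$. A stretch of a trace
\emph{spells} a word over $C$ if at each position the corresponding letter,
and no other, is raised. Let $\f{acc}$ be the disjunction of the flags of the
distinguished transitions. Two more predicates, $p$ and $q$, connect each cell
to the same cell of the next row. Let $\f{grid}\in\PP_2$ be the conjunction of
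\begin{align*}
\f{one} &= \textstyle\bigvee_{c\in C}\bigl([c]\wedge
  \bigwedge_{c'\neq c}\neg[c']\bigr),\\
\f{link} &= \forall x{:}p.\ \X\,\exists y{:}p.\
  \Bigl(\bigl(\neg[\#]\wedge\G(q(x)\to\X q(y))\bigr)\\
 &\hspace{8em}\vee
  \bigl([\#]\wedge\G(q(x)\to\X([\sqcup]\wedge\X q(y)))\bigr)\Bigr),\\
\f{step} &= \textstyle\bigwedge_{c,c',c''}\Bigl(
  ([c]\wedge\X[c']\wedge\X\X[c''])\to
  \X\,\forall x{:}p.\ \G\bigl(q(x)\to
  \bigvee_{b\in\f{Next}(c,c',c'')}[b]\bigr)\Bigr).
\end{align*}

\begin{lemma}\label{lem:grid}
Let $\tau\in\{0,1\}^n$ with $n\geq1$, and let $T\in\N$. Put $T_0=T$,
$T_{i+1}=T_i+n+2+i$, and $\nu(t)=t+n+2+i$ for $T_i\leq t<T_{i+1}$.
\begin{enumerate}
\item[(a)] Suppose that $\G\,\f{grid}$ holds in $w$ at $T$, that positions
  $T,\ldots,T_1$ spell $\#h\tau\#$, and that $p(d)\in w_T$ and
  $q(d)\in w_{T_1}$ for some $d$. Then from $T$ on, $w$ spells a transcript
  for $\tau$.
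\item[(b)] Suppose that from $T$ on, $w$ spells a transcript for $\tau$.
  Suppose that for each $t\geq T$ there is exactly one $p$-action $p(d_t)$ in
  $w_t$, and that $\nu(t)$ is the only position from $T$ on that contains
  $q(d_t)$. Then $\G\,\f{grid}$ holds at $T$.
\end{enumerate}
\end{lemma}
\begin{proof}[Idea]
By induction over the rows, following the witnesses of $\f{link}$.
\end{proof}

\subsection{The prefix problem}

By a \emph{safety sentence} we mean one whose negation normal form has no
temporal operators besides $\X$ and $\G$. As quantifiers range over finite
sets, every trace that violates such a sentence has a bad prefix.

\begin{theorem}\label{thm:prefix}
The prefix problem for \LTLFO{} is $\Pi^1_1$-complete. There is a fixed safety
sentence $\psi\in\PP_2$ for which $\bad(\psi)$ is $\Pi^1_1$-complete.
\end{theorem}
\begin{proof}[Idea]
Lemma~\ref{lem:grid} leaves only acceptance to be expressed. We make an event
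provide a pool of values, one of which is used up at every position until
$\f{acc}$ holds. Since events are finite, this safety condition implies
$\F\,\f{acc}$.
\end{proof}

\subsection{Prescribing the bad prefixes}

We now construct sentences whose verdict we know on every trace. Using three
predicates $a$, $\f{bit}$ and $\f{end}$, we let each trace carry a bit string.

\begin{definition}\label{def:in}
Let $w$ be a finite or infinite trace. If $\f{end}$ is never raised, its
\emph{input} $\inp(w)$ is the empty string $\varepsilon$. Otherwise let $E$ be
the first position where $\f{end}$ is raised. A value $d$ \emph{witnesses}
position $t$ if $t<E$, $a(d)\in w_t$, and $a(d)\notin w_{t'}$ for all $t'$
with $t<t'<E$. Let $n\leq E$ be the first position without a witness. Then
$\inp(w)=\tau_0\ldots\tau_{n-1}$, where $\tau_t=1$ iff $\f{bit}$ is raised at
$t$.
\end{definition}
A value witnesses at most one position, so witnesses can serve as addresses of
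the bits. Repeated values do not count as an error; they only shorten the
input. As a result, the first $m$ bits of the input can be found by storing
just the values of the first $m$ events.

\begin{theorem}\label{thm:rep}
For every $\Pi^1_1$ set $B\subseteq\{0,1\}^+$ there is a $\varphi_B\in\PP_2$
with
\[
\bad(\varphi_B)=\{u\mid\inp(u)\in B\}\qquad\text{and}\qquad
\good(\varphi_B)=\emptyset .
\]
If ``$\tau\in B_e$'' is a $\Pi^1_1$ relation, then $\varphi_{B_e}$ can be
computed from $e$.
\end{theorem}
\begin{proof}[Idea]
The sentence asks for an accepting computation on the input that begins where
a flag $\f{go}$ is raised for the \emph{last} time. Whatever a finite trace
contains, its continuation can raise $\f{go}$ again and start afresh.
\end{proof}

It follows that allowing a monitor to be late does not help.

\begin{corollary}
There is a $\varphi\in\PP_2$ with the following property. For every monitor
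that reports $\bot$ only on bad prefixes of $\varphi$, there is an infinite
trace with a bad prefix on which the monitor never reports $\bot$.
\end{corollary}
\begin{proof}
Take $\varphi_B$ for a $\Pi^1_1$-complete $B$. From $\tau\in\{0,1\}^+$ we can
compute a trace $u$ with input $\tau$. The trace $u\emptyset^\omega$ has a bad
prefix iff $\tau\in B$. If a monitor eventually reported $\bot$ on exactly
those of these traces that have a bad prefix, $B$ would be r.e. \qed
\end{proof}

\section{Deciding whether a monitor exists}
\label{sec:main}

By Theorem~\ref{thm:rep}, it remains to find $\Pi^1_1$ sets that are either
very simple or very hard. Let $\chi\in\{0,1\}^\omega$ be the characteristic
sequence of $\KO$. A string $\tau$ is \emph{left of} a string or sequence if
the two differ at some common position, and $\tau$ has $0$ at the first such
position. Let $L$ be the set of strings left of $\chi$.

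\begin{lemma}\label{lem:cut}
There are sets $B_e\subseteq\{0,1\}^+$ such that ``$\tau\in B_e$'' is a
$\Pi^1_1$ relation and:
\begin{enumerate}
\item[(a)] if $e\in\KO'$, then for some $m\geq1$ membership in $B_e$ depends
  only on the first $m$ bits of a string (on all its bits, if it is shorter);
\item[(b)] if $e\notin\KO'$, then $B_e=L$.
\end{enumerate}
\end{lemma}
\begin{proof}[Idea]
A $\Pi^1_1$ condition can confirm the positive answers in an oracle
computation, but not the negative ones. We add to $L$ the extensions of every
halting oracle string whose positive answers are right. If one of its negative
answers is wrong, the string is in $L$ already, and nothing changes.
\end{proof}

\begin{theorem}\label{thm:main}
For sentences of \LTLFO, and also for sentences of $\PP_2$, each of the
following problems is complete for the sets r.e.\ in $\KO$:
\begin{enumerate}
\item[(i)] Does $\varphi$ have a complete monitor?
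\item[(ii)] Is $\varphi$ trace-length independent?
\end{enumerate}
More precisely, from $e$ one can compute a $\varphi_e\in\PP_2$ such that:
\begin{enumerate}
\item[(a)] if $e\in\KO'$, then $\varphi_e$ has a complete monitor of size
  $O(\|u\|)$ with polynomial-time steps;
\item[(b)] if $e\notin\KO'$, then $\varphi_e$ forces growth, and $\KO$ is
  Turing reducible to $\bad(\varphi_e)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Idea]
Apply Theorem~\ref{thm:rep} to the sets of Lemma~\ref{lem:cut}. For the upper
bound, two queries to $\KO$ decide whether a given program is a complete
monitor.
\end{proof}

By Theorem~\ref{thm:prefix}, an oracle for the prefix problem is equivalent to
$\KO$. So neither (i) nor (ii) is decidable with such an oracle.

The classification also survives changes to Definition~\ref{def:tli}. The
proof applies to any arithmetical efficiency requirement on programs that the
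monitors in (a) satisfy. For instance, the polynomial $\|u\|^c$ may be replaced
by a linear, a computable or an arbitrary function of $\|u\|$. By (b),
hardness remains if one asks only about memory and admits non-computable
monitors.

\section{Related work}
\label{sec:related}

The closest work is \cite{BKV13}, from which the logic, the prefix problem and
the notion of trace-length independence are taken. Its journal version
\cite{BKV15} discusses trace-length dependent formulae further. We know of no
earlier result that determines the complexity of problems (i) and (ii). In the
database setting, the undecidability of asking whether a history extends to a
model goes back to Chomicki and Niwi\'nski \cite{Cho95,CN95}. In \cite{CN95}
they also show decidability for universal constraints with no quantifier under
a temporal operator.

High undecidability of \emph{satisfiability} is well known for related logics.
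First-order temporal logic with unrestricted quantifiers is $\Sigma^1_1$-hard
with two variables and unary predicates \cite{HWZ00}, even with a single
predicate \cite{RS21}. So is LTL with two freeze registers \cite{DLN07,DL09}.
The latter logic embeds into \LTLFO{} with equality. Hence $\Pi^1_1$-hardness
of the prefix problem, with equality and with the sentence as part of the
input, can be derived from these papers. What Theorem~\ref{thm:prefix} adds is
that one fixed, pure safety sentence suffices. Theorem~\ref{thm:rep} adds an
exact description of all verdicts, which Theorem~\ref{thm:main} needs.

Several of our tools are borrowed. Linking positions by data values, and
matching increments with decrements in this way, are standard for freeze LTL
\cite{DLN07,DL09}. The use of recurring computations is due to Harel
\cite{Har86}. Our pool of values adapts the replacement of fairness by
unbounded finite choice \cite{AO83,Har86}. Lexicographic cuts are a classical
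device of recursion theory (cf.\ \cite{Joc68}). The decidability part of
Theorem~\ref{thm:one} is an application of the result and the type method of
Hodkinson, Wolter and Zakharyaschev \cite{HWZ00}.

More recent work on monitoring with data identifies solvable cases. Calvanese
et al.\ \cite{CDMP22} restrict quantification to persisting objects and bound
the size of states. Felli et al.\ \cite{FMPW23} and Gianola et al.\
\cite{GMW26} give anticipatory monitors for fragments of logics with
arithmetic or other theories over finite traces. Aceto et al.\ \cite{AAA25}
study monitorable fragments of a fixpoint logic with data, and the limits of
capturing monitorability by a decidable fragment. Camerlo and Dagnino
\cite{CD26} determine the descriptive complexity of families of monitorable
sets in countable spaces. Their notion is topological, whereas we ask whether
the verdicts can be computed, and with how much memory.

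\section{Conclusions}

Table~\ref{tab:res} collects the results. The undecidability theorem of
\cite{BKV13} sharpens to $\Pi^1_1$-completeness, and it needs neither
interpreted symbols nor a varying specification. The question about
trace-length dependence has a negative answer. For pure sentences with one
variable, undecidability is due to memory alone, since complete monitors
always exist. From two variables on, the question lies exactly one Turing jump
above the prefix problem.

\begin{table}[ht]
\centering
\caption{Summary. Every class named is a completeness result. The first column
refers to the hardest fixed sentence.}
\label{tab:res}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & \textbf{Prefix problem} & \textbf{Complete monitor?}
 & \textbf{Trace-length independent?}\\ \hline
$\PP_1$ & coNP & always & $\Sigma^0_2$\\ \hline
$\PP_2$ & $\Pi^1_1$ & r.e.\ in $\KO$ & r.e.\ in $\KO$\\ \hline
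\LTLFO & $\Pi^1_1$ & r.e.\ in $\KO$ & r.e.\ in $\KO$\\ \hline
\end{tabular}
\end{table}

The sentences used for Theorems~\ref{thm:onetli} and~\ref{thm:main} are not
safety sentences, and their number of predicates depends on the instance. We
have not classified problems (i) and (ii) for safety sentences or for a single
predicate.

\begin{thebibliography}{99}
\bibitem{AAA25} L.~Aceto, A.~Achilleos, D.~P. Attard, L.~Exibard,
A.~Francalanza, A.~Ing\'olfsd\'ottir, and K.~Lehtinen. Monitorability for the
modal mu-calculus over systems with data: From practice to theory. In
\emph{Proc.\ CONCUR}, 2025.
\bibitem{AO83} K.~R. Apt and E.-R. Olderog. Proof rules and transformations
dealing with fairness. \emph{Sci.\ Comput.\ Program.}, 3(1):65--100, 1983.
\bibitem{BKV13} A.~Bauer, J.-C. K\"uster, and G.~Vegliach. From propositional
to first-order monitoring. arXiv:1303.3645, 2013.
\bibitem{BKV15} A.~Bauer, J.-C. K\"uster, and G.~Vegliach. The ins and outs of
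first-order runtime verification. \emph{Formal Methods in System Design},
46(3), 2015.
\bibitem{BLS11} A.~Bauer, M.~Leucker, and C.~Schallhart. Runtime verification
for LTL and TLTL. \emph{ACM Trans.\ Softw.\ Eng.\ Methodol.}, 20(4):14, 2011.
\bibitem{CDMP22} D.~Calvanese, G.~De~Giacomo, M.~Montali, and F.~Patrizi.
Verification and monitoring for first-order LTL with persistence-preserving
quantification over finite and infinite traces. In \emph{Proc.\ IJCAI}, 2022.
\bibitem{CD26} R.~Camerlo and F.~Dagnino. The complexity of being monitorable.
arXiv:2601.04256, 2026.
\bibitem{Cho95} J.~Chomicki. Efficient checking of temporal integrity
constraints using bounded history encoding. \emph{ACM Trans.\ Database Syst.},
20(2):149--186, 1995.
\bibitem{CN95} J.~Chomicki and D.~Niwi\'nski. On the feasibility of checking
temporal integrity constraints. \emph{J.~Comput.\ Syst.\ Sci.},
51(3):523--535, 1995.
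\bibitem{DL09} S.~Demri and R.~Lazi\'c. LTL with the freeze quantifier and
register automata. \emph{ACM Trans.\ Comput.\ Log.}, 10(3), 2009.
\bibitem{DLN07} S.~Demri, R.~Lazi\'c, and D.~Nowak. On the freeze quantifier
in Constraint LTL: Decidability and complexity. \emph{Inf.\ Comput.},
205(1):2--24, 2007.
\bibitem{FMPW23} P.~Felli, M.~Montali, F.~Patrizi, and S.~Winkler. Monitoring
arithmetic temporal properties on finite traces. In \emph{Proc.\ AAAI}, 2023.
\bibitem{GMW26} A.~Gianola, M.~Montali, and S.~Winkler. Monitoring data-aware
temporal properties (extended version). arXiv:2605.14666, 2026.
\bibitem{Har86} D.~Harel. Effective transformations on infinite trees, with
applications to high undecidability, dominoes, and fairness. \emph{J.~ACM},
33(1):224--248, 1986.
\bibitem{HWZ00} I.~Hodkinson, F.~Wolter, and M.~Zakharyaschev. Decidable
fragments of first-order temporal logics. \emph{Ann.\ Pure Appl.\ Logic},
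106:85--134, 2000.
\bibitem{Joc68} C.~G. Jockusch, Jr. Semirecursive sets and positive
reducibility. \emph{Trans.\ Amer.\ Math.\ Soc.}, 131:420--436, 1968.
\bibitem{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.
\bibitem{Rog67} H.~Rogers, Jr. \emph{Theory of Recursive Functions and
Effective Computability}. McGraw-Hill, 1967.
\bibitem{RS21} M.~Rybakov and D.~Shkatov. Algorithmic properties of
first-order modal logics of linear Kripke frames in restricted languages.
arXiv:2105.11811, 2021.
\end{thebibliography}

\appendix
\section{Detailed proofs}

\noindent\textbf{Lemma~\ref{lem:types}.} Realisability is decidable, and
$\kappa(D)$ is realisable iff some trace gives each $d\in D$ the type
$\kappa(d)$ at position $0$.

\begin{proof}
Satisfiability of one-variable first-order temporal sentences without
equality, over the time flow $\N$ and with constant domains, is decidable
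\cite{HWZ00}. Read $\forall x{:}p.\ \psi$ as $\forall x\,(p(x)\to\psi)$. Then
$S$ is realisable iff
\[
\textstyle\bigwedge_{\theta\in S}\exists x\,
\bigl(\bigwedge_{\psi\in\theta}\psi\wedge
\bigwedge_{\psi\in\cl(\varphi)\setminus\theta}\neg\psi\bigr)
\]
is satisfiable. This proves the first claim.

Every trace is a model, which gives one direction of the second claim. For the
other, let the model $\mathcal M$ realise $\kappa(D)$. For each position $t$
and each type $\theta$ that occurs in $\mathcal M$ at $t$, choose an element
$m_{t,\theta}$ with this type at $t$. Choose also pairwise distinct values
$d_{t,\theta}\in\N\setminus D$.

Say that a value \emph{copies $m$ from $t$} if it has no action before $t$
and, at every position from $t$ on, satisfies the same predicates as $m$ does
in $\mathcal M$. Define $w$ by letting each $d_{t,\theta}$ copy $m_{t,\theta}$
from $t$, and each $d\in D$ copy $m_{0,\kappa(d)}$ from $0$. Other values have
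no actions. Only finitely many copies have started by any position, so all
events are finite.

We claim that if $d$ copies $m$ from $t$, and $s\geq t$, then each
$\psi\in\cl(\varphi)$ holds for $d$ at $s$ in $w$ iff it holds for $m$ at $s$
in $\mathcal M$. We use induction on $\psi$. Atoms and Boolean operators are
immediate. So are $\X$ and $\U$, which refer only to positions from $s$ on.

Let $\psi=\forall x{:}p.\ \psi'$. A counterexample to $\psi$ at $s$ in $w$ has
an action at $s$, so it is a copy that has already started. By induction its
original is a counterexample in $\mathcal M$. Conversely, let a counterexample
at $s$ in $\mathcal M$ have type $\theta$. Then $p(x)\in\theta$ and
$\psi'\notin\theta$, so by induction $d_{s,\theta}$ is a counterexample in
$w$. The claim for $s=0$ and $d\in D$ proves the lemma. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:one}.} Algorithm~C is complete for
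$\varphi\in\PP_1$. The set $\bad(\varphi)$ is in coNP, and for some $\varphi$
it is coNP-complete.

\begin{proof}
Fix $u$ and $w$, and let $\kappa$ give the types of the values of $D$ at
position $0$ of $w$. These are also their types at position $|u|$ of $uw$. For
$t<|u|$, their types at $t$ are computed from $u_t$ and their types at $t+1$,
by recursion on subformulae:
\begin{itemize}
\item atoms are read off $u_t$, and Boolean operators are evaluated directly;
\item $\X\psi$ is read off the types at $t+1$;
\item $\psi\U\psi'$ is evaluated as $\psi'\vee(\psi\wedge\X(\psi\U\psi'))$;
\item a quantifier ranges over values of $u_t$, all of which lie in $D$.
\end{itemize}
Since $D\neq\emptyset$, we obtain the truth value of $\varphi$ on $uw$ from
$u$ and $\kappa$, in polynomial time. By Lemma~\ref{lem:types}, the maps
$\kappa$ that come from some $w$ are exactly those tried in C3. So Algorithm~C
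prints $V_\varphi(u)$. For fixed $\varphi$ the list in C1 is a fixed finite
table, and a map $\kappa$ that makes $\varphi$ true certifies
$u\notin\bad(\varphi)$. Hence $\bad(\varphi)$ is in coNP.

For hardness take
\[
\varphi=\G\bigl((\exists x{:}\f{pos}.\ \f{col}(x))\vee
(\exists x{:}\f{neg}.\ \neg\f{col}(x))\bigr).
\]
Given a non-empty list of propositional clauses, let $u_t$ contain
$\f{pos}(i)$ or $\f{neg}(i)$ whenever variable $i$ occurs in clause $t$
positively or negatively, respectively. The truth of $\f{col}(x)$ does not
depend on the position. So if $uw\models\varphi$, then $\f{col}$ defines a
satisfying assignment. Conversely, given a satisfying assignment, let $w$
repeat the event
$\{\f{pos}(0),\f{neg}(0)\}\cup\{\f{dye}(i)\mid i\text{ is true}\}$. Then
$uw\models\varphi$. Thus $u$ is bad iff the clauses are unsatisfiable. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:onetli}.} Trace-length independence of
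sentences in $\PP_1$ is $\Sigma^0_2$-complete.

\begin{proof}
\emph{Upper bound.} A sentence $\varphi$ is trace-length independent iff there
are a program and a number $c$ such that the following holds for all $u$. On
$u$ the program behaves as a monitor, each step with an input of $\ell$ bits
uses space at most $(\ell+2)^c$, the last configuration has size at most
$\|u\|^c$, and the last verdict is $V_\varphi(u)$. This condition on $u$ is
decidable, because halting within a space bound is decidable and Algorithm~C
computes $V_\varphi(u)$ uniformly in $\varphi$.

\emph{Counter machines.} A transition of a counter machine changes the state
and either increments a counter, decrements a positive counter, or tests that
a counter is zero. From $e$ one can compute a deterministic counter machine
with at least two counters that, started with $n$ in counter $1$ and $0$ in
the others, reaches its final state $s_f$ iff $n\in W_e$ \cite{Min67}. We may
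assume that all counters are then zero and that no transition leaves $s_f$.

Add a new initial state $s_0$. It has a loop $\delta_{\f{load}}$ that
increments counter $1$, and a transition to the old initial state that tests
counter $2$ for zero. A \emph{halting run} leads from $s_0$, with all counters
zero, to $s_f$. There is exactly one halting run for each $n\in W_e$, and
there are no others. Let $\Delta$ be the set of transitions, and let
$\f{Inc}_j,\f{Dec}_j,\f{Zero}_j\subseteq\Delta$ be those that increment,
decrement and test counter $j$.

\emph{Records.} We use a predicate for each $\delta\in\Delta$, and predicates
$\f{end}$, $\f{live}$ and $\f{dye}$. A trace is \emph{faithful} if $\f{end}$
is raised in it, first at position $E$ say, and the positions $t<E$, which we
call steps, satisfy the following.
\begin{description}
\item[(F0)] Exactly one $\delta_t\in\Delta$ is raised at each step $t$, and
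  $\delta_0\ldots\delta_{E-1}$ is a path from $s_0$ to $s_f$.
\item[(F1)] At each step $t$, only one value occurs with $\delta_t$. We call
  it the value of the step.
\item[(F2)] For each $j$, no two $\f{Inc}_j$ steps have the same value, and no
  two $\f{Dec}_j$ steps do.
\item[(F3)] Each $\f{Dec}_j$ step has the value of an earlier $\f{Inc}_j$
  step.
\item[(F4)] Between an $\f{Inc}_j$ step and any later $\f{Zero}_j$ step there
  is a $\f{Dec}_j$ step with the value of the former.
\end{description}
Call a value \emph{pending} for $j$ if it has been used by an $\f{Inc}_j$ step
but not yet by a $\f{Dec}_j$ step. By (F2) and (F3), each $\f{Inc}_j$ step
adds one pending value and each $\f{Dec}_j$ step removes one. By (F4) none is
pending at a $\f{Zero}_j$ step. So the path of a faithful trace is a halting
run. Conversely, every halting run gives a faithful trace: assign any pairwise
distinct values to the increments, a pending value to each decrement, and
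arbitrary values to the tests.

\emph{The sentence.} For $\Delta'\subseteq\Delta$, the expressions
$\Delta'(x)$, $[\Delta']$ and $\exists x{:}\Delta'.\ \psi$ denote the
corresponding disjunctions over $\delta\in\Delta'$, and
$\forall x{:}\Delta'.\ \psi$ denotes the conjunction. Put
$\f{early}(\psi)=\neg[\f{end}]\U(\neg[\f{end}]\wedge\psi)$. Condition (F0)
concerns only the flags at position $0$ and at adjacent positions up to $E$.
So its failure is expressed by an LTL formula $\f{err}_0$ over flags. Let
\begin{align*}
\f{err}_1&=\f{early}\bigl((\exists x{:}\Delta.\ \f{col}(x))\wedge
  (\exists x{:}\Delta.\ \neg\f{col}(x))\bigr),\\
\f{err}_2&=\textstyle\bigvee_j\bigvee_{\Delta'\in\{\f{Inc}_j,\f{Dec}_j\}}
  \f{early}\bigl(\exists x{:}\Delta'.\ \X\,\f{early}(\Delta'(x))\bigr),\\
\f{err}_3&=\textstyle\bigvee_j
  \bigl(\neg[\f{end}]\wedge\forall x{:}\f{Inc}_j.\ \neg\f{col}(x)\bigr)\U
  \bigl(\neg[\f{end}]\wedge\exists x{:}\f{Dec}_j.\ \f{col}(x)\bigr),\\
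\f{err}_4&=\textstyle\bigvee_j\f{early}\Bigl(\exists x{:}\f{Inc}_j.\
  \X\bigl((\neg[\f{end}]\wedge\neg\f{Dec}_j(x))\U
  (\neg[\f{end}]\wedge[\f{Zero}_j])\bigr)\Bigr),\\
\varphi&=\G\F[\f{live}]\wedge
  (\G\neg[\f{end}]\vee\f{err}_0\vee\dots\vee\f{err}_4).
\end{align*}
Then $\varphi\in\PP_1$. It has no good prefix, since continuing with empty
events falsifies the first conjunct. We show that its bad prefixes are exactly
the faithful traces.

Let $u$ be faithful. Then so is every $uw$, and $\G\neg[\f{end}]$ fails on it.
For $i=0,2,4$, the formula $\f{err}_i$ directly contradicts (F$i$). The
formula $\f{err}_1$ needs two different values at one step, contrary to (F1).
The formula $\f{err}_3$ needs a $\f{Dec}_j$ step with a coloured value such
that no earlier $\f{Inc}_j$ step has a coloured value. As colours do not
depend on the position, this contradicts (F3). So $u$ is bad.

Let $u$ not be faithful, and continue it by repeating
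$\{\f{live}(0),\f{dye}(d)\}$, so that exactly the value $d$ is coloured. If
$u$ does not raise $\f{end}$, this satisfies $\varphi$. Otherwise let (F$i$)
be the first condition that fails. For $i=0,2,4$, the formula $\f{err}_i$
holds for any $d$. For $i=1$ it holds if $d$ is one of the values at the
offending step, and for $i=3$ if $d$ is the value of the offending step. So
$u$ is not bad.

\emph{If $W_e$ is finite,} all halting runs have length at most some $m$.
Faithfulness then depends only on the first $m+1$ events. A monitor that
stores these and tests (F0)--(F4) is complete, has size $O(\|u\|)$, and has
polynomial-time steps.

\emph{If $W_e$ is infinite,} let $n\in W_e$, $n\geq1$. For
$D=\{d_1<\dots<d_n\}$ put
$u_D=\{\delta_{\f{load}}(d_1)\}\ldots\{\delta_{\f{load}}(d_n)\}$. Given
another $n$-element set $D'$, extend $u_D$ to a faithful trace $u_Dv$ whose
remaining increments use values outside $D\cup D'$. Choose
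$d\in D\setminus D'$. All counters end at zero, so $v$ has a $\f{Dec}_1$ step
with value $d$. Therefore $u_{D'}v$ violates (F3), and the verdicts of $u_Dv$
and $u_{D'}v$ differ. By Lemma~\ref{lem:count}, $\varphi$ forces growth.

Thus $\varphi$ is trace-length independent iff $W_e$ is finite. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:grid}.} The sentence $\G\,\f{grid}$ (a) forces
a correctly started trace to spell a transcript, and (b) holds on every
transcript whose cells are linked according to $\nu$.

\begin{proof}
(a) By $\f{one}$, each position from $T$ on carries exactly one letter. We
show by induction on $i$ that
\begin{itemize}
\item positions $T_i,\ldots,T_{i+1}$ spell $\#r_i\#$ for a word $r_i$ without
  $\#$, and
\item some value occurs with $p$ at $T_i$ and with $q$ at $T_{i+1}=\nu(T_i)$,
\end{itemize}
and along the way that $r_{i+1}$ arises from $r_i$ as in $(*)$. For $i=0$ the
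two items are the hypothesis, with $r_0=h\tau$.

Assume them for $i$. Call a value \emph{correct for $t$} if it occurs with $p$
at $t$ and with $q$ at $\nu(t)$. Some value is correct for $T_i$. Suppose that
$d$ is correct for $t$, where $T_i\leq t<T_{i+1}$. Apply $\f{link}$ at $t$
with $x\mapsto d$, and let $d'$ be the witness for $y$. Then
$p(d')\in w_{t+1}$. The $\G$-formulae in $\f{link}$ are evaluated at
$t+1\leq\nu(t)$, so they cover position $\nu(t)$.
\begin{itemize}
\item If $t+1<T_{i+1}$, the letter at $t+1$ is not $\#$. So $q(d')$ occurs at
  $\nu(t)+1=\nu(t+1)$.
\item If $t+1=T_{i+1}$, the letter at $t+1$ is $\#$. So the letter at
  $\nu(t)+1=T_{i+2}-1$ is $\sqcup$, and $q(d')$ occurs at
  $T_{i+2}=\nu(t+1)$.
\end{itemize}
Hence every $t$ with $T_i\leq t\leq T_{i+1}$ has a correct value.

For $T_i<t\leq T_{i+1}$, apply $\f{step}$ at $t-1$ to a value correct for $t$.
The letter at $\nu(t)$ then lies in $\f{Next}(c,c',c'')$, where $c,c',c''$ are
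the letters at $t-1,t,t+1$. For $t=T_{i+1}$ this gives $\#$ at $T_{i+2}$. The
other $t$ give the letters at $T_{i+1}+1,\ldots,T_{i+2}-2$, and none of these
is $\#$. With the blank at $T_{i+2}-1$ they form a word $r_{i+1}$ as in $(*)$.
This completes the induction, and $(*)$ gives the claim.

(b) Clearly $\f{one}$ holds from $T$ on. The letter $\#$ stands exactly at the
positions $T_i$, and $\nu$ maps each position to the corresponding one in the
next row. So $\f{step}$ holds by $(*)$. For $\f{link}$ at $t$, take
$y\mapsto d_{t+1}$. If the letter at $t+1$ is not $\#$, then
$\nu(t+1)=\nu(t)+1$. Otherwise $\nu(t+1)=\nu(t)+2$, and position $\nu(t)+1$
carries the appended blank. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:prefix}.} The prefix problem is
$\Pi^1_1$-complete, and it is hard for a fixed safety sentence in $\PP_2$.

\begin{proof}
\emph{Upper bound.} Over a given infinite trace, exactly one set $Z$ of
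triples (subformula of $\varphi$, valuation, position) obeys the semantic
clauses. Obeying them is an arithmetical condition on $\varphi$, $Z$ and the
trace. Now $u\in\bad(\varphi)$ iff for all $w$ and $Z$: if $uw$ is a legal
trace and $Z$ obeys the clauses over $uw$, then
$(\varphi,\emptyset,0)\notin Z$. This is a $\Pi^1_1$ condition on
$(\varphi,u)$.

\emph{Hardness.} Fix a $\Pi^1_1$-complete $B\subseteq\{0,1\}^+$ and a machine
$M$ that accepts $\{0,1\}^+\setminus B$. With new predicates $\f{pool}$ and
$\f{tick}$, let
\begin{align*}
\f{timer}={}&\bigl(\exists x{:}\f{pool}.\ \f{tick}(x)\bigr)\\
&\wedge\bigl(\forall x{:}\f{pool}.\
  \G(\f{tick}(x)\to\X\G\neg\f{tick}(x))\bigr)\\
&\wedge\bigl(\forall x{:}\f{pool}.\ \exists y{:}\f{pool}.\
  \G(\f{tick}(x)\to(\f{acc}\vee\X\,\f{tick}(y)))\bigr),\\
\psi={}&\G\,\f{grid}\wedge\X\G([\#]\to\X\,\f{timer}).
\end{align*}
All occurrences of $\G$ in $\psi$ are positive, and $\X$ is the only other
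temporal operator. So $\psi$ is a safety sentence in $\PP_2$.

Suppose that $\f{timer}$ holds at $t$ and that $\f{acc}$ fails at all
positions from $t$ on. The first and third conjuncts give values
$b_0,b_1,\ldots$ with $\f{pool}(b_j)\in w_t$ and $\f{tick}(b_j)\in w_{t+j}$.
By the second conjunct they are pairwise distinct. This is impossible, as
$w_t$ is finite. So $\f{timer}$ implies $\F\,\f{acc}$.

For $\tau\in\{0,1\}^n$, $n\geq1$, let $u_\tau$ be the trace of length $n+3$
with the following actions: the flags that spell $\#h\tau\#$, the action
$p(t+1)$ at each position $t$, and $q(1)$ at position $n+2$. We show that
$u_\tau\in\bad(\psi)$ iff $\tau\in B$.

If $u_\tau w\models\psi$, then $u_\tau w$ spells a transcript for $\tau$ by
Lemma~\ref{lem:grid}(a) with $T=0$. It contains $\#$ infinitely often. So
$\f{timer}$, and therefore $\f{acc}$, holds infinitely often. Hence $M$
accepts $\tau$, and $\tau\notin B$.

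If $\tau\notin B$, spell the transcript of an accepting computation from
position $0$. For every $t$, add $p(t+1)$ at $t$ and $q(t+1)$ at $\nu(t)$.
This trace extends $u_\tau$, and it satisfies $\G\,\f{grid}$ by
Lemma~\ref{lem:grid}(b). At each $t\geq n+3$ add $\f{tick}(t)$ and
$\f{pool}(t),\ldots,\f{pool}(t')$, where $t'$ is the first position from $t$
on that satisfies $\f{acc}$. Then $\f{timer}$ holds at $t$: in its third
conjunct, answer $x\mapsto j$ by $y\mapsto\min\{j+1,t'\}$. The first $\#$
after position $0$ is at $n+2$, so $\psi$ holds. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:rep}.} For every $\Pi^1_1$ set
$B\subseteq\{0,1\}^+$ there is, uniformly, a $\varphi_B\in\PP_2$ with
$\bad(\varphi_B)=\{u\mid\inp(u)\in B\}$ and $\good(\varphi_B)=\emptyset$.

\begin{proof}
Let $M$ accept $\{0,1\}^+\setminus B$, and let $\f{go}$ be a new predicate.
Define
\begin{align*}
\f{new}(x)&=\neg[\f{end}]\wedge\X(\neg a(x)\U[\f{end}]), &
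\f{more}&=\exists x{:}a.\ \f{new}(x),\\
\f{start}&=[\f{go}]\wedge\X\G\neg[\f{go}], &
\f{late}(\psi)&=\F(\f{start}\wedge\G\psi),
\end{align*}
and let $\f{new}(y)$ be $\f{new}(x)$ with $a(y)$ in place of $a(x)$.

Let $E$ be as in Definition~\ref{def:in}. At a position $t\leq E$, a value $d$
with $a(d)\in w_t$ satisfies $\f{new}$ iff it witnesses $t$. So $\f{more}$
holds at $t\leq E$ iff $t$ has a witness. If $\f{end}$ is never raised,
$\f{more}$ never holds. In all cases, $\f{more}$ holds at $0$ iff
$\inp(w)\neq\varepsilon$.

The sentence $\f{start}$ holds at no more than one position $T$. If
$\f{late}(\psi)$ holds anywhere, then $\psi$ holds at all positions from $T$
on. At positions up to $T$ the converse is true as well. Now let
\begin{align*}
\f{init}={}&\F\bigl(\f{start}\wedge[\#]\wedge\X[h]\wedge\G\,\f{grid}\wedge
  \exists x{:}p.\ \X(\neg[\#]\U([\#]\wedge q(x)))\bigr)\\
&\wedge\exists x{:}a.\ \bigl(\f{new}(x)\wedge
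  \F(\f{start}\wedge\X\X q(x))\bigr),\\
\f{val}(x)={}&\bigl([\f{bit}]\to\f{late}(q(x)\to[1])\bigr)\wedge
  \bigl(\neg[\f{bit}]\to\f{late}(q(x)\to[0])\bigr),\\
\f{succ}(x)={}&\bigl(\neg\f{more}\wedge\f{late}(q(x)\to\X[\#])\bigr)\\
&\vee\exists y{:}a.\ \bigl(\f{new}(y)\wedge\f{late}(q(x)\to\X q(y))\bigr),\\
\f{copy}={}&\forall x{:}a.\ \bigl(\f{new}(x)\to
  (\f{val}(x)\wedge\X\,\f{succ}(x))\bigr),\\
\varphi_B={}&\G\F\,\f{acc}\wedge
  \bigl(\f{more}\to(\f{init}\wedge(\f{copy}\U\neg\f{more}))\bigr).
\end{align*}
This sentence is in $\PP_2$ and is computed from $M$, which gives the
uniformity. Continuing any trace with empty events falsifies
$\G\F\,\f{acc}$, so there is no good prefix.

\emph{If $\inp(u)\in B$, then $u$ is bad.} Let $\tau=\inp(u)$ have length
$n$. As $n\geq1$, the trace $u$ raises $\f{end}$, so all its extensions have
input $\tau$. Suppose that an extension satisfies $\varphi_B$. Then $\f{init}$
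holds at $0$. Since $\f{more}$ holds at $0,\ldots,n-1$, so does $\f{copy}$.
Let $T$ be the position where $\f{start}$ holds. Then $\G\,\f{grid}$ holds at
$T$, and positions $T,T+1$ spell $\#h$.

For each $t<n$ we find a witness $b_t$ of $t$ such that $q(b_t)$ occurs at
$T+2+t$. The second conjunct of $\f{init}$ provides $b_0$. Given $b_t$, apply
$\f{copy}$ at $t$. By $\f{val}$, the letter at $T+2+t$ is $\tau_t$. Moreover,
$\f{succ}$ holds for $b_t$ at $t+1$.
\begin{itemize}
\item If $t+1<n$, the first disjunct of $\f{succ}$ fails, and the second
  provides $b_{t+1}$.
\item If $t+1=n$, the second disjunct fails, and the first gives $\#$ at
  $T+n+2$.
\end{itemize}
So positions $T,\ldots,T+n+2$ spell $\#h\tau\#$. In particular, $T+n+2$ is the
first position after $T$ that carries $\#$. By $\f{init}$, some value
therefore occurs with $p$ at $T$ and with $q$ at $T+n+2$. By
Lemma~\ref{lem:grid}(a), the trace spells a transcript for $\tau$ from $T$ on.
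The computation is accepting because $\G\F\,\f{acc}$ holds. This contradicts
$\tau\in B$.

\emph{If $\inp(u)\notin B$, then $u$ is not bad.} If $\inp(u)=\varepsilon$,
continue $u$ with events that raise only a distinguished transition. The input
stays empty, so $\f{more}$ fails at $0$ and $\varphi_B$ holds.

Otherwise $\tau=\inp(u)$ has length $n\geq1$, and $M$ accepts it. Put $T=|u|$,
so that $n\leq E<T$. Choose pairwise distinct values $d_T,d_{T+1},\ldots$ that
do not occur in $u$. Continue $u$ with exactly the following actions:
\begin{itemize}
\item the flag $\f{go}$ at $T$;
\item the flags that spell an accepting transcript for $\tau$ from $T$ on;
\item $p(d_t)$ at $t$ and $q(d_t)$ at $\nu(t)$, for all $t\geq T$;
\item $q(b)$ at $T+2+t$, for each $t<n$ and each witness $b$ of $t$.
\end{itemize}
All events are finite, $\f{start}$ holds at $T$, and $\G\F\,\f{acc}$ holds. By
Lemma~\ref{lem:grid}(b), $\G\,\f{grid}$ holds at $T$. The value $d_T$ and any
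witness of position $0$ show that $\f{init}$ holds.

Let $b$ witness some $t<n$. It witnesses no other position, so $T+2+t$ is the
only position from $T$ on that contains $q(b)$. The letter there is $\tau_t$,
which gives $\f{val}$ at $t$. If $t+1<n$, any witness of $t+1$ satisfies the
second disjunct of $\f{succ}$ at $t+1$. If $t+1=n$, the first disjunct holds,
since $T+n+2$ carries $\#$. Thus $\f{copy}$ holds at all $t<n$, while
$\f{more}$ fails at $n$. So the continuation satisfies $\varphi_B$. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:cut}.} There are uniformly $\Pi^1_1$ sets
$B_e$ that are determined by boundedly many bits if $e\in\KO'$, and equal $L$
otherwise.

\begin{proof}
Call a string $\sigma$ \emph{$e$-halting} if it is non-empty and the $e$th
oracle machine halts on input $e$ within $|\sigma|$ steps, asking only about
numbers below $|\sigma|$, when its queries are answered according to $\sigma$.
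This is decidable, and $e\in\KO'$ iff some prefix of $\chi$ is $e$-halting.
Call $\sigma$ \emph{confirmed} if $i\in\KO$ whenever $\sigma_i=1$.

Let $B_e$ be the set of strings $\tau$ that have a confirmed prefix $\sigma$
such that
\begin{enumerate}
\item[(1)] $\sigma0$ is a prefix of $\tau$ and $|\sigma|\in\KO$, or
\item[(2)] $\sigma$ is $e$-halting.
\end{enumerate}
All these strings are non-empty. Membership in $\KO$ occurs only positively in
the definition, so ``$\tau\in B_e$'' is $\Pi^1_1$.

A confirmed string is a prefix of $\chi$ or lies in $L$, because it can differ
from $\chi$ only where it has $0$. Also, $L$ is closed under extension. So (1)
implies $\tau\in L$. Conversely, every $\tau\in L$ satisfies (1), with
$\sigma$ the longest common prefix of $\tau$ and $\chi$. In (2), either
$\sigma\in L$, and then $\tau\in L$, or $\sigma$ is a prefix of $\chi$. As all
prefixes of $\chi$ are confirmed, we get
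\[
B_e=L\cup\{\tau\mid\tau\text{ extends an $e$-halting prefix of }\chi\}.
\]
This proves (b). For (a), let $\sigma$ be the shortest $e$-halting prefix of
$\chi$, and let $m=|\sigma|$. A string of $L$ is left of $\sigma$ or extends
$\sigma$, and every string left of $\sigma$ is in $L$. So $\tau\in B_e$ iff
$\tau$ is left of $\sigma$ or extends $\sigma$. This depends only on the first
$m$ bits of $\tau$. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}.} Having a complete monitor and being
trace-length independent are both complete for the sets r.e.\ in $\KO$, for
\LTLFO{} and for $\PP_2$.

\begin{proof}
\emph{Upper bound.} That a program $\pi$ is a monitor is an arithmetical
condition, and so is its being trace-length independent. A monitor $\pi$ is
complete for $\varphi$ iff both of the following hold, where $u$ ranges over
the legal finite traces.
\begin{itemize}
\item For all $u$: if $\pi$ answers $\bot$ then $u\in\bad(\varphi)$, and if
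  $\pi$ answers $\top$ then $u\in\good(\varphi)$.
\item For all $u$: if $\pi$ answers $?$ then $u\notin\bad(\varphi)$ and
  $u\notin\good(\varphi)$.
\end{itemize}
By Theorem~\ref{thm:prefix} and the closure properties in \S\ref{sec:def}, the
first condition is $\Pi^1_1$ and the second is $\Sigma^1_1$. The arithmetical
conditions can be merged into the first. So two queries to $\KO$ decide
whether $\pi$ is a monitor as required in (i), or in (ii). Trying all $\pi$
shows that both problems are r.e.\ in $\KO$.

\emph{Hardness.} Let $\varphi_e=\varphi_{B_e}$, with $B_e$ from
Lemma~\ref{lem:cut}. By Theorem~\ref{thm:rep}, $\varphi_e$ is computable from
$e$, and its verdict on $u$ is $\bot$ if $\inp(u)\in B_e$ and $?$ otherwise.
Statement (a) gives a positive answer to both (i) and (ii). Statement (b)
gives a negative answer to both, since $\KO$ is undecidable. It therefore
suffices to prove (a) and (b).

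(a) Let $e\in\KO'$, and take $m$ from Lemma~\ref{lem:cut}. The monitor counts
positions up to $m$. Until $\f{end}$ is raised it answers $?$, and it handles
the event $u_t$ as follows.
\begin{itemize}
\item It removes every $d$ with $a(d)\in u_t$ from all sets stored so far.
\item If $t<m$, it then stores the set $A_t=\{d\mid a(d)\in u_t\}$, and
  whether $\f{bit}$ is raised at $t$.
\end{itemize}
When $\f{end}$ is first raised, at position $E$, each $A_t$ with
$t<\min\{m,E\}$ is the set of witnesses of $t$. So the monitor knows
$\inp(u)$ truncated to $m$ bits. It looks up the verdict in a finite table,
and repeats it from then on. This monitor is complete, its steps take
polynomial time, and its configurations have size $O(m\|u\|)$, where $m$ is a
constant.

(b) Let $e\notin\KO'$, so that $B_e=L$. From a string $\tau$ we can compute a
trace with input $\tau$, so $L$ reduces to $\bad(\varphi_e)$. Moreover,
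$\chi_i=1$ iff $\chi_0\ldots\chi_{i-1}0\in L$. So $\chi$ can be computed from
$L$ bit by bit, and $\KO$ is Turing reducible to $\bad(\varphi_e)$.

It remains to show that $\varphi_e$ forces growth. Take any of the infinitely
many $i\in\KO$. Put $n=i+1$ and $\tau=\chi_0\ldots\chi_{i-1}0\in L$. For
$D=\{d_0<\dots<d_i\}$, let $u_D$ be the trace of length $n$ whose event at $t$
consists of $a(d_t)$ and, if $\tau_t=1$, of $\f{bit}(d_t)$. Given another
$n$-element set $D'$, choose $d_j\in D\setminus D'$ and let
$v=\{a(d_j)\}\{\f{end}(d_j)\}$.

In $u_Dv$ the first position without a witness is $j$. The input is therefore
$\chi_0\ldots\chi_{j-1}$, which is not in $L$, and the verdict is $?$. In
$u_{D'}v$ all positions $0,\ldots,n$ have witnesses. The input is
$\tau0\in L$, and the verdict is $\bot$. By Lemma~\ref{lem:count},
$\varphi_e$ forces growth. \qed
\end{proof}

\end{document}
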